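# There Is No Weakest Decidable Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the constant rank conditions of nonlinear programming can be weakened. By a rank condition we mean any condition determined by the active gradients at a point and by the largest ranks of their subfamilies near that point. For twice continuously differentiable constraints, we give a rank constraint qualification strictly weaker than the relaxed Mangasarian–Fromovitz condition. Under boundedness and second-order sufficiency assumptions, its directional version yields the first and second directional derivatives of the value function. Our main result is that such improvements never end: every algorithmically decidable rank constraint qualification can be strictly weakened, already for polynomial inequalities in 28 variables. We also construct a rank constraint qualification that does not imply a local error bound.

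**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Value function · Undecidability

**Mathematics Subject Classification** 90C30 · 90C31 · 03D35

## 1 Introduction

Multiplier formulas for directional derivatives of value functions require the constraints to agree with their linearization. In the classical results, this is ensured by the Mangasarian–Fromovitz constraint qualification (*MFCQ*) or by its directional form [1–3]; see [4] for more recent developments.

A long line of work replaces *MFCQ* by assumptions on the ranks of the gradients. It includes the constant rank condition of Janin [5], the constant positive linear dependence condition [6], and their relaxed versions [7,8]. All of them imply the *relaxed Mangasarian–Fromovitz constraint qualification* (*RMFCQ*), also called constant rank of the subspace component [9–11]. Bondarevsky, Leschov and Minchenko [12] introduced a directional form of *RMFCQ* and used it to differentiate the value function.

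Each of these conditions is determined by the active gradients at the point and by the largest ranks of their subfamilies nearby. We call any condition of this kind a *rank condition*. Weaker qualifications that use other information are known [10,13,14], and the weakest of all is that of Guignard [15]. Among rank conditions, however, *RMFCQ* is the weakest qualification known to us. One would like to know whether it is the last member of the sequence and, if not, what the last member is.

We show that *RMFCQ* is optimal when the remaining gradients involved are independent modulo those of the essentially active constraints. Without this restriction it can be weakened. Our main theorem then shows that no condition recognizable by an algorithm can be the last one. This holds whether the condition is meant to guarantee multipliers, the Abadie condition, an error bound, or the formula for the directional derivative of the feasible set mapping.

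The known rank qualifications allow one to recover *MFCQ* by deleting constraints and turning inequalities into equalities; see [16,17] for such reductions. We show that rank qualifications in general do not. Consider a polynomial system with rational coefficients and nonzero gradients. We prove that, once auxiliary variables and inequalities are allowed, ranks can certify its Abadie condition exactly when both the system and its reflection satisfy that condition.

Several of our tools come from other subjects. The argument of Sect. 3 is the prolongation method for systems of finite type [18]. Recovering addition from the associativity equation is classical [19]. Encoding arithmetic by dependence relations goes back to von Staudt, and appears in [20,21] and in the undecidability theorems [22,23]. The passage from Diophantine equations to power series solutions of differential equations is taken from [24]. What has to be added here is an encoding that is valid for $C^1$ functions, together with a way to give a regular and an irregular system exactly the same rank data.

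The paper is organized as follows. In Sect. 2, we define rank conditions and prove the optimality property of *RMFCQ*. Section 3 presents a weaker condition. In Sect. 4, we impose functional equations by means of ranks and prove the characterization by reflection. Section 5 contains the main result (Theorem 5.1 and Corollary 5.1). Directional derivatives are treated in Sect. 6.

## 2 Rank Conditions and the Relaxed Mangasarian–Fromovitz Condition

By a *system* $h$ we mean finitely many constraints

$$h_i(y)\le 0\quad i\in I,\qquad h_i(y)=0\quad i\in I_0,$$

considered near $0\in\mathbb R^m$. The functions are at least of class $C^1$, and $h_i(0)=0$ for all $i$. Denote the feasible set by $F$.

We regard $a_i:=\nabla h_i(0)$ as linear forms. They are the rows of the Jacobian $A$, and $A_J$ is the submatrix with rows in $J$. Put

$$\Delta(J):=\Big\{\mu\in\mathbb R^J:\sum_{i\in J}\mu_ia_i=0\Big\},\qquad \Gamma:=\{\bar y: a_i\bar y\le0\ \ i\in I,\ \ a_i\bar y=0\ \ i\in I_0\}.$$

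Vectors in $\Delta(J)$ are extended by zeros when necessary.

Let $I^a$ consist of those $i\in I$ for which $a_i$ vanishes on $\Gamma$. We call the indices in $E:=I_0\cup I^a$ *essential*, and set $W:=\ker A_E$. By the theory of linear inequalities (see [12, Lemma 2.1]), there exist $d\in W$ and $\mu^0\in\Delta(E)$ such that

$$a_id<0\quad i\notin E,\qquad \mu_i^0>0\quad i\in I^a. \tag{1}$$

In particular, $\Gamma$ spans $W$. The letter $\beta$ denotes a subset of $E$ indexing a basis of the rows of $A_E$.

We consider four properties of a system.

- **(P1)** *Reducibility*: for some $\beta$, all $h_i$ with $i\in E$ vanish near $0$ on the manifold $Z:=\{y:h_\beta(y)=0\}$.
- **(P2)** *Local error bound*: near $0$, the distance to $F$ is at most a constant times the largest constraint violation.
- **(P3)** *Abadie condition*: the tangent cone to $F$ at $0$ equals $\Gamma$.
- **(P4)** *Guignard condition*: every $C^1$ function with a local minimum on $F$ at $0$ has Lagrange multipliers there.

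The next lemma is of a known type [16,17].

**Lemma 2.1** *If $h$ is reducible, then near $0$ the set $F$ is given by*

$$h_i(y)=0\quad i\in\beta,\qquad h_i(y)\le0\quad i\notin E. \tag{2}$$

*System (2) satisfies MFCQ and has linearized cone $\Gamma$. Moreover, (P1) $\Rightarrow$ (P2) $\Rightarrow$ (P3) $\Rightarrow$ (P4).*

*Proof* Write $a_i=m_iA_\beta$ for $i\in E$, and use $u=h_\beta(y)$ as part of a coordinate system. Since $h_i$ vanishes when $u=0$, we have $h_i(y)=m_iu+o(|u|)$ as $y\to0$.

By (1), the linear system $m_iu\le0$ $(i\in I^a)$, $m_iu=0$ $(i\in I_0)$ has only the zero solution. Hence the violation of the essential constraints is at least $\kappa|h_\beta(y)|$ near $0$, for some $\kappa>0$. This proves (2), whose linearized cone is clearly $\Gamma$. The vector $d$ gives *MFCQ*.

Thus (2) has an error bound [25]. Its violation is bounded by a multiple of the violation of $h$, so (P2) follows. The remaining implications are standard. □

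**Definition 2.1** The *rank data* of $h$ consist of $I$, $I_0$, $A$ and the numbers

$$r_h(J):=\limsup_{y\to0}\operatorname{rank}\nabla h_J(y),\qquad J\subset I\cup I_0.$$

A *rank condition* is a set of rank data. A system satisfies the condition if its data belong to this set. The condition *guarantees* a property in a class of systems if every system of the class that satisfies it has the property. It is a *constraint qualification* if it guarantees (P4). It is *decidable* if an algorithm decides membership for data with rational $A$.

A system has constant rank on $J$ near $0$ iff $r_h(J)=\operatorname{rank}A_J$. For a polynomial system, $r_h(J)$ is the largest rank on all of $\mathbb R^m$. It is therefore computable when the coefficients are rational.

*RMFCQ* requires constant rank on $E$. It is a decidable rank condition, and it implies (P1).

We shall use two facts about a set $J$ of constant rank. First, if $\gamma\subset J$ indexes a basis of the rows of $A_J$, then every $h_i$ with $i\in J$ is a $C^1$ function of $h_\gamma$. Second, each $\mu\in\Delta(J)$ extends to a continuous field $\mu(y)\in\mathbb R^J$ with

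$$\mu(0)=\mu,\qquad \sum_{i\in J}\mu_i(y)\nabla h_i(y)=0. \tag{3}$$

This field can be taken of class $C^1$ if $h$ is of class $C^2$.

**Theorem 2.1** *Fix $I$, $I_0$, $A$ and a family $\mathcal J$ of index sets. Let $K$ be the set of inessential indices occurring in its members, and assume that the forms $a_j$, $j\in K$, are linearly independent on $W$. Suppose that all polynomial systems with Jacobian $A$ and constant rank on the members of $\mathcal J$ satisfy (P4). Then all $C^1$ systems of this kind satisfy RMFCQ.*

*Proof* The independence assumption gives $\Delta(J)\subset\Delta(E)$ for $J\in\mathcal J$. Complete the forms $a_j$, $j\in\beta\cup K$, to a basis by forms $a_j$ with new indices $j\in K'$. For $j\in K\cup K'$, let $\Delta_j$ be the sum of the spaces $\Delta(J)$ over all $J\in\mathcal J$ with $j\notin J$.

Suppose that $\Delta_j\neq\Delta(E)$. Choose $b\in\mathbb R^E$ orthogonal to $\Delta_j$ but not to $\Delta(E)$. By (1), the vectors of $\Delta(E)$ that are positive on $I^a$ span $\Delta(E)$. After changing the sign of $b$ if necessary, one such vector $\mu$ satisfies $\langle\mu,b\rangle>0$. Put

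$$g_i(y)=a_iy+b_i(a_jy)^2\quad i\in E,\qquad g_i(y)=a_iy\quad i\notin E.$$

Let $J\in\mathcal J$. If $j\notin J$, every element of $\Delta(J)$ is a linear identity among the $g_i$. If $j\in J$, the gradients of $g_J$ remain in the row space of $A_J$. In both cases the rank is constant.

The feasible points of $g$ satisfy $\langle\mu,b\rangle(a_jy)^2\le0$, so $a_jy=0$. But $a_j$ does not vanish on $\Gamma$. Hence one of the objectives $\pm a_jy$ has no multipliers, a contradiction. Thus $\Delta_j=\Delta(E)$ for all $j$.

Now let $h$ be a $C^1$ system of the stated kind. Take $h_i$ $(i\in\beta\cup K)$ and $a_jy$ $(j\in K')$ as coordinates. For $j\in K\cup K'$, the partial derivative $p=\partial_jh_E(y)$ satisfies $p_\beta=0$. By (3), it also satisfies $\langle\mu_E(y),p\rangle=0$ for $\mu\in\Delta(J)$ and $j\notin J\in\mathcal J$.

At $y=0$, finitely many of these equations force $p=0$, because $\Delta_j=\Delta(E)$. They therefore do so near $0$. Consequently $h_E$ is a function of $h_\beta$, which gives *RMFCQ*. □

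In particular, *RMFCQ* cannot be improved by constant rank requirements on the essential constraints alone.

## 3 Quadratic Rank Condition

Call an index set $J$ *admissible* if $h$ has constant rank on it and

$$\operatorname{rank}A_{J\cup E}+\operatorname{rank}A_{J\cap E}=\operatorname{rank}A_J+\operatorname{rank}A_E. \tag{4}$$

A homogeneous quadratic map $q:W\to\mathbb R^E$ is *compatible* if, for every admissible $J$ and every $\mu\in\Delta(J\cap E)$, the form $\langle\mu,q(w)\rangle$ depends only on $A_Jw$.

**Definition 3.1** The *quadratic rank condition* (*QRC*) holds iff every compatible map satisfies $\langle\mu,q\rangle=0$ for all $\mu\in\Delta(E)$.

Compatibility is a system of linear equations in the coefficients of $q$. Hence *QRC* is a decidable rank condition. It follows from *RMFCQ* by taking $J=E$.

**Theorem 3.1** *Every $C^2$ system satisfying QRC is reducible.*

*Proof* Choose a local $C^2$ parametrization $\psi:W\to Z$ with $\psi(0)=0$ and $\psi'(0)w=w$. Set $\rho=h_E\circ\psi$. Then $\rho_\beta=0$, $\rho(0)=0$ and $\rho'(0)=0$.

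Consider a triple $(J,\mu,w)$ with $J$ admissible, $\mu\in\Delta(J\cap E)$ and $w\in W\cap\ker A_J$. Extend a basis of the rows of $A_{J\cap E}$ to a basis of the rows of $A_J$, using a set of indices $\gamma\subset J\setminus E$. The set $(J\cap E)\cup\gamma$ has constant rank, so $\mu$ extends to a $C^1$ field (3) supported on it.

By (4), the forms $a_j$, $j\in\gamma$, are independent on $W$. Thus there is a $C^1$ vector field $X$ near $0\in W$ with $X(0)=w$ and $(h_\gamma\circ\psi)'X=0$. It follows from (3) that

$$\langle\mu_E(\psi(u)),\rho'(u)X(u)\rangle=0.$$

Differentiation gives

$$\big|\langle\mu_E(\psi(u)),\rho''(u)(X(u),\cdot)\rangle\big|\le C|\rho'(u)|. \tag{5}$$

Let $B:W\times W\to\mathbb R^E$ be symmetric and bilinear, with $B_\beta=0$. Suppose that $\langle\mu,B(w,\cdot)\rangle=0$ for all triples. Then the quadratic map of $B$ is compatible. By *QRC*, $B$ takes its values in the range of $A_E$, and $B_\beta=0$ gives $B=0$.

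Finitely many triples suffice for this conclusion, and injectivity of a linear map persists under small perturbations. Hence (5) implies

$$|\rho''(u)|\le C'|\rho'(u)|$$

near $0$. Gronwall's inequality along rays gives $\rho'=0$. Therefore $\rho=0$. □

*Example 3.1* Consider in $\mathbb R^3$ the inequalities with

$$h_1=y_1,\qquad h_2=y_1(1+y_2),\qquad h_3=-y_1(1+y_2)(1+y_3),$$
$$h_4=y_2,\qquad h_5=y_3,\qquad h_6=y_2+y_3+y_2y_3.$$

Here $E=\{1,2,3\}$ and $W=\{y_1=0\}$. The gradients of $h_1$ and $h_2$ are independent when $y_1\ne0$, so *RMFCQ* fails. The identities

$$h_2=h_1(1+h_4),\qquad h_3=-h_2(1+h_5),\qquad h_3=-h_1(1+h_6)$$

show that $\{1,2,4\}$, $\{2,3,5\}$ and $\{1,3,6\}$ have constant rank, and these sets satisfy (4). A compatible map therefore has

$$q_2-q_1=c_1y_2^2,\qquad q_2+q_3=c_2y_3^2,\qquad q_1+q_3=c_3(y_2+y_3)^2.$$

Thus $c_1y_2^2+c_3(y_2+y_3)^2=c_2y_3^2$, and all three constants vanish. So *QRC* holds.

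The cone-continuity property of [13] fails in this example. Indeed, for $\varepsilon>0$ we have $\varepsilon^{-1}(\nabla h_1+\nabla h_3)(\varepsilon,0,0)=(0,-1,-1)$, which is outside the cone generated by the $a_i$.

## 4 Functional Equations Imposed by Rank Conditions

For functions vanishing at $0$, write $g\sim\tilde g$ if $g=\theta(\tilde g)$, where $\theta$ is of class $C^1$, $\theta(0)=0$ and $\theta'(0)=1$. Two systems are *equivalent* if their constraints are related in this way after a local $C^1$ change of variables with identity Jacobian at $0$. Equivalence preserves (P1)–(P4).

Let $w=(y,\xi,\eta,e)\in\mathbb R^{m+3}$. A *scheme* consists of finitely many symbols $q$, called *quantities*, and finitely many statements about them. Each quantity has a prescribed rational linear form $dq$ in $(y,\xi,\eta)$. The coordinates $y_1,\dots,y_m,\xi,\eta$ are among the quantities, with their own differentials. The statements are of two types.

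- **(S)** $q_1+q_2=q_3$, where $dq_1+dq_2=dq_3$.
- **(D)** $q$ is a $C^1$ function of $q_1,\dots,q_r$, where $dq_1,\dots,dq_r$ are independent and their span contains $dq$.

A *solution* assigns to every quantity a $C^1$ germ $q(w)$ with $q(0)=0$ and differential $dq$ at $0$, so that all statements hold. The coordinates are assigned to themselves. Some quantities with $dq\ne0$ are declared *outputs*, each either as an inequality or as an equality.

A solution defines an *associated system* in the variables $(w,\sigma,\tau)\in\mathbb R^{m+5}$. It consists of the outputs and of the inequalities with left-hand sides

$$\ell_j(w),\quad \sigma,\quad\tau,\quad\sigma+\tau,\quad q+\sigma,\quad q+\tau,\quad q+\sigma+\tau. \tag{6}$$

Here $q$ runs over all quantities. The functions $\ell_1,\dots,\ell_{m+3}$ are any $C^1$ germs vanishing at $0$ with differentials $e,\ e+y_1,\dots,e+y_m,\ e+\xi,\ e+\eta$. In constructing particular systems, we take them to be linear. All associated systems of a scheme have the same Jacobian at $0$.

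**Lemma 4.1** *For every scheme there is a family $\mathcal J$ of index sets with the following properties.*

1. *Every associated system has constant rank on the members of $\mathcal J$.*
2. *Every $C^1$ system with the same $I$, $I_0$ and Jacobian, and with constant rank on the members of $\mathcal J$, is equivalent to an associated system.*

*Proof* Label the constraints by their expressions in brackets, and let $[\ell]$ denote the list of all $[\ell_j]$. Each entry $k\Leftarrow j_1,\dots,j_r$ below contributes the set $\{k,j_1,\dots,j_r\}$ to $\mathcal J$.

First take $[\sigma+\tau]\Leftarrow[\sigma],[\tau]$. For each quantity take

$$[q+\sigma]\Leftarrow[\ell],[\sigma];\qquad [q+\tau]\Leftarrow[\ell],[\tau];\qquad [q+\sigma+\tau]\Leftarrow[\ell],[\sigma+\tau];$$
$$[q+\sigma+\tau]\Leftarrow[q+\sigma],[\tau];\qquad [q+\sigma+\tau]\Leftarrow[q+\tau],[\sigma].$$

For statements (S) and (D) take, respectively,

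$$[q_3+\sigma+\tau]\Leftarrow[q_1+\sigma],[q_2+\tau];\qquad [q+\sigma]\Leftarrow[\sigma],[q_1+\sigma],\dots,[q_r+\sigma].$$

For each output take $[q]\Leftarrow[\ell]$ and $[q]\Leftarrow[\sigma],[q+\sigma]$.

In each entry, the gradients at $0$ on the right are independent, and their span contains the gradient on the left. Constant rank therefore means that the constraint on the left is a $C^1$ function of those on the right. This proves the first assertion.

Consider a system as in the second assertion. Choose coordinates in which the $[\ell_j]$ are linear, $[\sigma]=\sigma$ and $[\tau]=\tau$. Then $[\sigma+\tau]=G(\sigma,\tau)$. For each quantity there are $C^1$ functions $M,K,H$ with $[q+\sigma]=M(w,\sigma)$ and

$$[q+\sigma+\tau]=K(w,G(\sigma,\tau))=H(M(w,\sigma),\tau). \tag{7}$$

Take $q=\xi$. Differentiate (7) in $\sigma$ and in $\xi$, divide the results, and put $w=0$. Writing $K_s$ for the derivative of $K$ in its last argument, we obtain

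$$\frac{K_s}{K_\xi}\big(0,G(\sigma,\tau)\big)\,G_\sigma(\sigma,\tau)=\frac{M_\sigma}{M_\xi}(0,\sigma).$$

Both quotients are continuous and equal $1$ at the origin. Let $\theta_0$ and $\theta_1$ be their primitives vanishing at $0$. Integration in $\sigma$ gives

$$\theta_0(G(\sigma,\tau))=\theta_1(\sigma)+\theta_2(\tau),\qquad \theta_2(\tau):=\theta_0(G(0,\tau)).$$

Use $\theta_1(\sigma)$ and $\theta_2(\tau)$ as new coordinates. Then $[\sigma]\sim\sigma$, $[\tau]\sim\tau$ and $[\sigma+\tau]\sim\sigma+\tau$. After renaming the functions, (7) holds for every quantity with $\sigma+\tau$ in place of $G$.

Define $q(w)$ by $M(w,0)=M(0,q(w))$. This is a $C^1$ germ with the prescribed differential. By (7),

$$K(w,\tau)=H(M(0,q(w)),\tau)=K(0,q(w)+\tau).$$

Thus $[q+\sigma+\tau]\sim q(w)+\sigma+\tau$. Setting $\tau=0$ in (7) gives $[q+\sigma]\sim q(w)+\sigma$. In the same way, $[q+\tau]\sim q(w)+\tau$.

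The entry for (S) now says that $q_3+\sigma+\tau=\Theta(q_1+\sigma,q_2+\tau)$ for some function $\Theta$. Putting $w=0$ shows that $\Theta$ is addition, so $q_3=q_1+q_2$. Putting $\sigma=0$ in the entry for (D) proves (D). For an output, the same substitution gives $[q]\sim q(w)$.

Finally, change the coordinates $w$ so that the functions obtained for the quantities $y_i,\xi,\eta$ become the corresponding coordinates. □

For a polynomial $R$ with $R(0)=0$, define

$$R^{[c]}(u):=c^{-1}R(cu).$$

For $c=0$ this means the linear part of $R$. The next lemma shows that schemes can express multiplication, up to one unknown constant.

**Lemma 4.2** *Let $q=(q_1,\dots,q_N)$ be quantities whose differentials involve only $y$. Let $R_1,\dots,R_L$ be polynomials with rational coefficients that vanish at $0$. One can effectively enlarge the scheme so that it contains quantities $r_1,\dots,r_L$ with the following properties.*

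1. *For every solution there is $c\in\mathbb R$ such that $r_l=R_l^{[c]}(q)$ for all $l$.*
2. *Every solution of the original scheme extends to a solution with $c=1$, in which the new quantities are fixed rational polynomials in $q,\xi,\eta$.*

*Proof* Statements (S) express rational linear combinations and linear relations, using auxiliary quantities.

Introduce a quantity $Q_0$ with zero differential, and require it to be a function of $\eta$. Let $g$ be a quantity such that $dg$ and $d\eta$ are independent. Introduce $g+\eta$, $g-\eta$, and quantities $Q_1,Q_2,Q_3$ with zero differentials. Require the latter to be functions of $g+\eta$, $g-\eta$ and $g$, respectively, and impose $Q_1+Q_2=2Q_3+2Q_0$.

In a solution, the corresponding functions of one variable satisfy

$$Q_1(s+t)+Q_2(s-t)=2Q_3(s)+2Q_0(t)$$

for all small $s,t$. They vanish at $0$ together with their derivatives. Differentiating in $t$ at $t=0$ gives $Q_1=Q_2$, and putting $t=0$ then gives $Q_3=Q_1$.

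Differentiation in $s$ shows that the continuous function $Q_1'$ satisfies Jensen's equation. Hence $Q_1(s)=cs^2$ and $Q_0(t)=ct^2$. We have thus obtained the quantity $Q_3=cg^2$. Using the same $Q_0$ for every $g$ makes $c$ independent of $g$.

If $dg$ and $dg'$ involve only $y$, the identity

$$2cgg'=c(\xi+g+g')^2-c(\xi+g)^2-c(\xi+g')^2+c\xi^2$$

supplies the quantity $cgg'$, whose differential is zero. Repetition gives $c^{k-1}$ times any monomial of degree $k$ in $q$. This proves the first assertion. Taking all the functions $Q_j$ to be squares proves the second. □

An *extension* of a system $h(y)$ is obtained by adding variables $u$ and active inequalities $k_j(y,u)\le0$, such that $\nabla_uk_j(0)\bar u<0$ for some $\bar u$ and all $j$. For small $y$, the added inequalities can always be satisfied with $u=O(|y|)$. We call $h^{[-1]}(y)=-h(-y)$ the *reflection* of $h$.

**Theorem 4.1** *Let $h$ be a polynomial system with rational coefficients and with $a_i\neq0$ for all $i$. The following assertions are equivalent.*

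1. *Some extension of $h$ satisfies a rank condition that guarantees the Abadie condition for $C^1$ systems.*
2. *Both $h$ and its reflection satisfy the Abadie condition.*

*The extension can be chosen polynomial, with five additional variables.*

*Proof* Let $T$ be the tangent cone of a system. The tangent cone of any extension is

$$\{(\bar y,u):\bar y\in T,\ \nabla k_j(0)(\bar y,u)\le0\ \text{for all }j\}.$$

Indeed, every tangent vector belongs to this set. Its elements with strict inequalities are clearly tangent, and the others are limits of such elements, as one sees by adding $(0,\varepsilon\bar u)$. Every $\bar y$ can be completed to a solution of these inequalities. Therefore a system satisfies the Abadie condition iff its extension does.

The reflection of an extension of $h$ has the same rank data as that extension, and it extends $h^{[-1]}$. Thus the first assertion implies the second.

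Conversely, use Lemma 4.2 to construct a scheme with outputs $h_i^{[c]}(y)$. Its associated system $\hat h$ with $c=1$ is an extension of $h$, since all the functions (6) decrease in the direction $(\xi,\eta,e,\sigma,\tau)=(0,0,-1,-1,-1)$.

By Lemma 4.1, every $C^1$ system with the rank data of $\hat h$ is equivalent to an extension of some $h^{[c]}$. For $c>0$, the system $h^{[c]}$ is a rescaling of $h$. For $c<0$, it is a rescaling of the reflection. For $c=0$, it is linear. In all cases the Abadie condition holds. □

*Example 4.1* The system

$$y_3\le0,\qquad -y_3+y_1^5-y_1y_2^2\le0,\qquad -y_1\le0$$

is its own reflection, and $\Gamma=\{\bar y_3=0,\ \bar y_1\ge0\}$. The rays in $\Gamma$ with $\bar y_1>0$ and $\bar y_2\ne0$ are feasible near $0$. Hence the Abadie condition holds.

At $(t,0,0)$, $t>0$, the violation is $t^5$. The distance to the feasible set is of order $t^2$, since feasible points with $y_1>0$ satisfy $|y_2|\ge y_1^2$. Completing these points by $u=O(t)$ shows that no extension has an error bound. By Theorem 4.1, *there is a rank constraint qualification that guarantees neither an error bound nor reducibility.*

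## 5 Nonexistence of a Weakest Decidable Rank Condition

Let $\mathbb N=\{0,1,2,\dots\}$. We use the theorem of Matiyasevich, in the form proved in [26]: no algorithm decides whether an integer polynomial in nine variables has a root in $\mathbb N^9$. Consequently, the set of such polynomials without a root is not recursively enumerable.

**Lemma 5.1** *Given $P\in\mathbb Z[\alpha_1,\dots,\alpha_9]$, one can construct finitely many equations*

$$\sum_jp_{lj}(y_1,\dots,y_{22})\,U_j=0 \tag{8}$$

*with integer polynomial coefficients, in which each unknown real function $U_j$ may depend only on a specified subset of the variables. They have the following properties.*

1. *If $P$ has no root in $\mathbb N^9$, every $C^1$ solution near $0$ has $U_1=U_2=0$ near $0$.*
2. *If $P$ has a root, there is a polynomial solution $U^*$ with $U^*(0)=0$ and $\nabla U^*(0)=0$, such that $U_1^*(y)=U_2^*(y)=0$ implies $y_i=0$ for some $i$.*

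*Proof* Regard $P$ as a polynomial in ten variables, and write $P(\alpha)=\sum_{|\nu|\le D}P_\nu\alpha^\nu$ with $D\ge1$. Let $y_1,\dots,y_{22}$ be the real and imaginary parts of $\zeta\in\mathbb C^{10}$ and $\zeta'\in\mathbb C$.

Introduce complex unknowns $u_\nu(\zeta)$ for $|\nu|\le D$. For $|\nu|<D$ and $1\le j\le10$, introduce $H_{\nu j}(\zeta,\zeta')$ and an unknown $\tilde u_{\nu j}$ whose arguments are those of $u_\nu$, with $\zeta_j$ replaced by $\zeta'$. Let $e_j$ be the $j$th unit multi-index, and impose

$$\zeta_j(\tilde u_{\nu j}-u_\nu)=(\zeta'-\zeta_j)u_{\nu+e_j}+(\zeta'-\zeta_j)^2H_{\nu j},\qquad \sum_\nu P_\nu u_\nu=0. \tag{9}$$

The real and imaginary parts of (9) form (8), with $u_0=U_1+\mathrm iU_2$.

Consider a $C^1$ solution. Putting $\zeta'=\zeta_j$ and using continuity shows that $\tilde u_{\nu j}$ and $u_\nu$ are the same function of their ten arguments. Now divide by $\zeta'-\zeta_j$ and let $\zeta'\to\zeta_j$. Wherever $\zeta_j\ne0$, the function $u_\nu$ is complex differentiable in $\zeta_j$, and

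$$\zeta_j\partial_ju_\nu=u_{\nu+e_j}.$$

This identity and the Cauchy–Riemann equations extend to $\zeta_j=0$ by continuity. Hence $u_0=\sum_\alpha c_\alpha\zeta^\alpha$ is holomorphic, and $u_\nu=\sum_\alpha\alpha^\nu c_\alpha\zeta^\alpha$. The last equation of (9) says that $P(\alpha)c_\alpha=0$ for every $\alpha$. This proves the first assertion.

If $P$ has a root, complete it to $\alpha\in\mathbb N^{10}$ by setting $\alpha_{10}=3$. Take $u_\nu=\alpha^\nu\zeta^\alpha$, and use the same function for $\tilde u_{\nu j}$. By Taylor's formula, (9) holds with polynomials $H_{\nu j}$ that are zero or homogeneous of degree $|\alpha|-1\ge2$. Finally, $\zeta^\alpha=0$ forces some $\zeta_j=0$. □

**Theorem 5.1** *There is an algorithm that assigns to every $P\in\mathbb Z[\alpha_1,\dots,\alpha_9]$ a system $h^P$ of polynomial inequalities with rational coefficients in 28 variables. This system violates RMFCQ and has the following properties.*

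1. *Suppose that $P$ has no root in $\mathbb N^9$. Then every system of $C^1$ inequalities that has the same Jacobian at $0$ as $h^P$, and has constant rank on every index set on which $h^P$ does, is reducible.*
2. *Suppose that $P$ has a root in $\mathbb N^9$. Then some polynomial system with the same rank data as $h^P$ violates the Guignard condition.*

*Proof* *Step 1: the scheme.* Take $m=23$, and write $v=y_{23}$. Introduce quantities $U_j$ and $V_l$ with zero differentials. Require $U_j$ to be a function of $v$ and of the variables allowed to it in Lemma 5.1. Using Lemma 4.2, impose

$$\Big(\sum_jp_{lj}U_j-vV_l\Big)^{[c]}=0\qquad\text{for all }l. \tag{10}$$

The expression in parentheses is regarded as a polynomial in the quantities $y,U,V$. Its linear part involves only $U$, so (10) is consistent with the prescribed differentials. Declare the outputs

$$v\le0,\qquad -v+c(U_1^2+U_2^2)\le0, \tag{11}$$
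$$y_i-2y_{i+1}\le0\quad i=1,\dots,21,\qquad y_{22}-2y_1\le0. \tag{12}$$

Associated systems have $23+5=28$ variables.

Let $d$ be the vector with $y_1=\dots=y_{22}=1$, $v=\xi=\eta=0$ and $e=\sigma=\tau=-C$, where $C$ is large. All constraints except (11) have negative derivative along $d$. The gradients in (11) are opposite and vanish on $d$. Thus $d\in\Gamma$, and the essential constraints are exactly (11).

*Step 2: the system $h^P$.* Let $N=(N_j)$, where $N_j$ is an arbitrary affine function of the variables allowed to $U_j$, including $v$. Set

$$U_j=v^3N_j,\qquad V_l=v^2\sum_jp_{lj}N_j,\qquad c=1. \tag{13}$$

By Lemma 4.2, this gives a solution of the scheme. Denote its associated system by $h^N$. It is polynomial both in the 28 variables and in the coefficients of $N$.

For an index set $J$, let $r^*(J)$ be the largest rank of $\nabla h_J^N$ over all points and all $N$. It can be computed by expanding minors. For all $N$ outside a proper algebraic subset,

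$$r_{h^N}(J)=r^*(J)\qquad\text{for every }J.$$

A search through rational $N$ therefore finds one with this property. Let $h^P$ be the resulting system.

The functions in (11) become $v$ and $-v+v^6(N_1^2+N_2^2)$. Hence $r^*(E)=2$, whereas $\operatorname{rank}A_E=1$. So $h^P$ violates *RMFCQ*.

*Step 3: $P$ has no root.* By Lemma 4.1, a system as in the first assertion is equivalent to an associated system of some solution. It suffices to show that the second function in (11) vanishes when $v=0$.

This is clear if $c=0$. If $c\ne0$, equation (10) gives

$$\sum_jp_{lj}(cy_1,\dots,cy_{22})\,U_j\big|_{v=0}=0.$$

After rescaling the variables, this is (8). Lemma 5.1 yields $U_1=U_2=0$ when $v=0$, as required.

*Step 4: $P$ has a root.* Let $U^*$ be given by Lemma 5.1. In (13), replace $U_j$ by $U_j^*+v^3N_j$ and leave $V_l$ unchanged. This again gives a solution. Denote its associated system by $g^N$. It has the same Jacobian at $0$ as $h^P$.

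We claim that the largest ranks in the family $g^N$ are also $r^*(J)$. By continuity, it is enough to consider points with $v\ne0$. In both families, the constraints are the same fixed polynomials in the variables, $U$ and $V$, and

$$V_l=v^{-1}\sum_jp_{lj}U_j.$$

Hence the Jacobian at such a point is determined, by the same rule, by the point and by the values and gradients of the $U_j$ there. Since $v\ne0$, the choice of $N_j$ gives $U_j$ an arbitrary value and an arbitrary gradient in its allowed variables, in either family. The two families thus produce the same set of Jacobians at the point. This proves the claim.

For $N$ outside a proper algebraic subset, $g^N$ therefore has the rank data of $h^P$. At its feasible points, (11) forces $v=0$ and $U_1^*=U_2^*=0$. One of $y_1,\dots,y_{22}$ is then zero, and (12) forces all of them to be zero.

Thus $0$ minimizes the objective $-y_1$. Its derivative along $d\in\Gamma$ is $-1$, so no Lagrange multipliers exist. □

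**Corollary 5.1** *Fix one of the properties (P1)–(P4), and a class of $C^1$ systems containing all polynomial systems. Let $\mathcal C$ be a decidable rank condition that guarantees this property in this class. Then there is a decidable rank condition $\mathcal C'\supset\mathcal C$ with the same guarantee, and a polynomial system in 28 variables that satisfies $\mathcal C'$ but not $\mathcal C$. The same is true with "recursively enumerable" in place of "decidable".*

*Proof* The set of $P$ for which $h^P$ satisfies $\mathcal C$ is recursively enumerable. By the second assertion of Theorem 5.1, it contains only polynomials without roots. It cannot contain all of them.

Choose a polynomial $P$ without roots outside this set, and add the rank data of $h^P$ to $\mathcal C$. The first assertion of Theorem 5.1 and Lemma 2.1 show that the guarantee is preserved. □

*Remark 5.1* A weakest rank constraint qualification exists as a set, namely the union of all of them. Corollary 5.1 shows that its rational members cannot even be enumerated. By contrast, the Guignard condition for an individual rational polynomial system is decidable by quantifier elimination.

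## 6 Directional Derivatives of the Value Function

Consider the parametric problem with $C^2$ data

$$\varphi(x):=\inf\{f(x,y):y\in F(x)\},\qquad F(x):=\{y:h_i(x,y)\le0\ \ i\in I,\ \ h_i(x,y)=0\ \ i\in I_0\}.$$

Let $\omega(x)$ be its solution set. Fix $x^0$ and a direction $\bar x$, and write $z^0=(x^0,y^0)$ and $\bar z=(\bar x,\bar y)$. We use the notation of [12].

- $DF(z^0;\bar x)$ consists of all $\bar y$ such that $y^0+t\bar y+o(t)\in F(x^0+t\bar x)$ for small $t>0$.
- $\Gamma(z^0;\bar x)$ consists of all $\bar y$ such that $\bar z$ satisfies the linearized active constraints. Its subset $\Gamma^*(z^0;\bar x)$ is the set of minimizers of $\langle\nabla f(z^0),\bar z\rangle$.
- $L=f+\langle\lambda,h\rangle$, and $\Lambda(z^0)$ is the set of Lagrange multipliers. Its subset $\Lambda^2(z^0;\bar x)$ is the set of maximizers of $\langle\nabla_xL(z^0,\lambda),\bar x\rangle$.

The condition $MF_{\bar x}$ requires independent $y$-gradients of the equalities, and a vector in $\Gamma(z^0;\bar x)$ satisfying all linearized inequalities strictly. The condition $SSOSC_{\bar x}$ requires $\Lambda(z^0)\ne\varnothing$ and

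$$\sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar y,\nabla^2_{yy}L(z^0,\lambda)\bar y\rangle>0$$

for all nonzero $\bar y\in\Gamma(z^0;0)$ with $\langle\nabla_yf(z^0),\bar y\rangle\le0$.

We use the following classical results [1–3]. First, $MF_{\bar x}$ implies $DF(z^0;\bar x)=\Gamma(z^0;\bar x)$. Second, suppose that the sets $\omega(x^0+t\bar x)$ are nonempty and uniformly bounded for small $t\ge0$. If $MF_{\bar x}$ and $SSOSC_{\bar x}$ hold at all $y^0\in\omega(x^0)$, then

$$\varphi(x^0+t\bar x)=\varphi(x^0)+t\varphi'(x^0;\bar x)+\tfrac12t^2\varphi''(x^0;\bar x)+o(t^2),$$

where

$$\varphi'(x^0;\bar x)=\min_{y^0\in\omega(x^0)}\ \max_{\lambda\in\Lambda(z^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle, \tag{14}$$

$$\varphi''(x^0;\bar x)=\min_{y^0\in\omega(x^0,\bar x)}\ \inf_{\bar y\in\Gamma^*(z^0;\bar x)}\ \sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle. \tag{15}$$

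Here $\omega(x^0,\bar x)$ is the set of minimizers in (14).

The *ray system* at $z^0$ consists of $-t\le0$ and the active constraints $h_i(x^0+t\bar x,y)$, in the variables $(t,y-y^0)$. If $\Gamma(z^0;\bar x)\ne\varnothing$, its linearized cone is the closed cone generated by $\{1\}\times\Gamma(z^0;\bar x)$. Its essential constraints are then the equalities and the inequalities whose linearizations vanish on all of $\Gamma(z^0;\bar x)$.

The condition $RMF_{\bar x}$ of [12] requires $\Gamma(z^0;\bar x)\ne\varnothing$ and, for these essential indices, constant rank near $z^0$ of the vectors

$$\big(\nabla_yh_i(z),\ \langle\nabla_xh_i(z),\bar x\rangle\big). \tag{16}$$

**Definition 6.1** The condition $QRC_{\bar x}$ holds at $z^0$ iff $\Gamma(z^0;\bar x)\neq\varnothing$ and the ray system satisfies *QRC*.

Clearly $RMF_{\bar x}$ implies $QRC_{\bar x}$. Replacing $y_2$ by $y_2-x$ in Example 3.1 shows that the converse is false.

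**Theorem 6.1** *The following assertions hold for $C^2$ data.*

1. *$QRC_{\bar x}$ at $z^0$ implies $DF(z^0;\bar x)=\Gamma(z^0;\bar x)\ne\varnothing$.*
2. *Let the sets $\omega(x^0+t\bar x)$ be nonempty and uniformly bounded for small $t\ge0$. If $QRC_{\bar x}$ and $SSOSC_{\bar x}$ hold at all $y^0\in\omega(x^0)$, then both directional derivatives exist and are given by (14) and (15).*

*In both assertions, $QRC_{\bar x}$ may be replaced by $\Gamma(z^0;\bar x)\ne\varnothing$ together with reducibility of the ray system.*

*Proof* By Theorem 3.1, it suffices to treat a reducible ray system. Let $E,\beta,W,Z$ refer to this system. Since $W$ contains a vector with $t$-component $1$, every linear dependence among the $\nabla_yh_i$, $i\in\beta$, is also a dependence among the $(t,y)$-gradients. Hence these $y$-gradients are independent.

The vector $d$ in (1) has positive $t$-component. Thus the reduced constraints (2) satisfy $MF_{\bar x}$. They define the same local feasible sets for $t\ge0$, and the same linearized sets. This proves the first assertion.

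For $\lambda\in\Lambda(z^0)$, define a multiplier $\tilde\lambda$ of the reduced problem by keeping the components outside $E$ and requiring

$$\sum_{i\in\beta}\tilde\lambda_i\nabla_{(t,y)}h_i=\sum_{i\in E}\lambda_i\nabla_{(t,y)}h_i$$

at $z^0$. Every multiplier of the reduced problem arises in this way: extend it by zeros and add a large multiple of $\mu^0$ from (1).

The difference of the two Lagrange functions vanishes on $Z$ and has zero $(t,y)$-gradient at $z^0$. Its Hessian form therefore vanishes on $W$. This space contains all directions occurring in $SSOSC_{\bar x}$ and in (15). So the second-order condition and the expressions in (14) and (15) agree for the two problems.

By $SSOSC_{\bar x}$, the compact set $\omega(x^0)$ is finite. Apply the classical result to the reduced problem on a small closed ball around each of its points. The resulting local values tend to $\varphi(x^0)$. Hence all cluster points of $\omega(x^0+t\bar x)$, as $t\downarrow0$, belong to $\omega(x^0)$. For small $t$, the value $\varphi(x^0+t\bar x)$ is thus the minimum of the local values. Comparing their expansions gives (14) and (15). □

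In [12], existence of the second derivative was obtained under a uniform strengthening of $RMF_{\bar x}$. Theorem 6.1 needs less than $RMF_{\bar x}$ itself.

Call a condition a *directional rank condition* if it is determined by the rank data of the vectors (16) at $z^0$, taken over all active indices.

**Theorem 6.2** *Every decidable directional rank condition that guarantees $DF(z^0;\bar x)=\Gamma(z^0;\bar x)\ne\varnothing$ for $C^2$ data can be strictly weakened to another such condition.*

*Proof* In the systems of Theorem 5.1, regard $y_1$ as the parameter and take $\bar x=1$. The vectors (16) are then the full gradients. The vector $d$ from Step 1 shows that $\Gamma(z^0;\bar x)\ne\varnothing$.

If $P$ has a root, the system from Step 4 has no feasible points for positive parameter values, so $DF(z^0;\bar x)=\varnothing$. If $P$ has no root, every problem with the directional rank data of $h^P$ has a reducible ray system, by the first assertion of Theorem 5.1. Theorem 6.1 then applies. The proof is completed as in Corollary 5.1. □

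## 7 Conclusions

We have studied constraint qualifications determined by the active gradients at a point and by the largest nearby ranks of their subfamilies. The relaxed Mangasarian–Fromovitz condition is optimal under the independence assumption of Theorem 2.1. For $C^2$ data, the quadratic rank condition is strictly weaker, and it preserves the classical derivative formulas under the remaining hypotheses of Theorem 6.1. No decidable rank constraint qualification is the weakest one, and the same is true for directional rank conditions.

The systems of Sects. 4 and 5 contain many auxiliary inequalities and are not proposed as practical models. The undecidability theorem makes no assertion about conditions that also use values of the constraints or cones of nearby gradients.
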